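\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumpt}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\re}{\operatorname{Re}}

\title{Curse of scale-freeness without independence:\\ Power-law formulas for adaptive multi-start methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

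\begin{abstract}
Masuyama, Dan and Umetani derived power-law formulas for the expected improvement rate and the expected relative gap of random multi-start (RMS), whose trials are independent. Their evidence for iterated local search (ILS) is numerical. We prove such formulas, with exact constants, for adaptive methods whose trials may depend on the whole history. The hypotheses concern the conditional law of a single step and require neither stationarity nor the Markov property. The gamma function of the RMS formulas is replaced by the Mellin transform of a limit law with explicit moments, and the RMS theorem is a special case. We also give a necessary and sufficient condition on early stagnation for the gap formula, and a converse that deduces regular variation from scale-freeness of the expected gap. The hypotheses are verified for ILS with kicks of bounded positive density and for multi-scale kicks on smooth objectives. The latter attain any prescribed polynomial acceleration over RMS and still suffer from the curse of scale-freeness.
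\end{abstract}

\noindent{\bf Keywords:} multi-start method; iterated local search; extreme value theory; power law; renewal theory; Tauberian theorem

\noindent{\bf Mathematics Subject Classification:} 60G70; 90C59; 60K05

\section{Introduction}\label{sec:intro}

This paper aims to prove the curse of scale-freeness for multi-start methods that use the results of earlier trials. A multi-start method runs a local search (LS) from a sequence of initial solutions and keeps the best empirical objective value (EOV). Random multi-start (RMS) draws the initial solutions independently. Random perturbation methods, such as iterated local search (ILS), obtain them by a random \emph{kick} of the best solution found so far.

For RMS, Masuyama et al.\ (2025, Theorem 3.1) found the asymptotics of the expected improvement rate and the expected relative gap. They assumed that the EOVs are i.i.d.\ with a law in a maximum domain of attraction (MDA). In the Weibull domain, the number of further trials needed to halve the expected gap is then asymptotically proportional to the number already made. They named this the \emph{curse of scale-freeness}, and they examined ILS only by experiment. The obstacle for ILS is that every improvement changes the law of the later trials.

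We consider the maximization of an objective function $x(\bm s)\ge0$ over a feasible domain $\bbS$, starting from a solution of value $x>0$. The following setting is used throughout.

\begin{assumpt}\label{as:basic}
Let $\mathcal F_n$ be the history of the first $n$ trials. The best EOV after $n$ trials, the initial value included, is
\[
Z_n=V(T_n),\qquad n=0,1,\dots.
\]
The \emph{level} $T_n\in[1,\infty)$ is adapted and non-decreasing, and $T_0$ is constant. The function $V:[1,\infty)\to[x,\infty)$ is non-decreasing, with $V(T_0)=x$ and $x^*:=\lim_{t\to\infty}V(t)>x$. There is also an adapted \emph{type} $\Theta_n$ with values in a compact metric space $\bbD$.
\end{assumpt}

The level will be chosen so that substantial progress from level $t$ takes about $t$ trials. The type carries other information that affects the next trial, such as the position of the best solution. The improvement rate and, for $x^*<\infty$, the relative gap are
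\begin{equation}\label{eq:def}
R_n(x)=\frac{Z_n-x}{x},\qquad
\varDelta_n(x)=\frac{x^*-Z_n}{x^*}=\frac{x}{x^*}\Bigl(\frac{x^*-x}{x}-R_n(x)\Bigr).
\end{equation}
When $x^*<\infty$, we write $v=x^*-V$.

\begin{rem}\label{rem:rms}
For RMS with EOV distribution $F$, let $U$ be the left-continuous inverse of $1/(1-F)$. The EOVs can be realized as $U(P_1),U(P_2),\dots$, where the $P_i$ are i.i.d.\ and $\PP(P_i>t)=1/t$ for $t\ge1$. Take $T_n=\max(1,P_1,\dots,P_n)$, $V=\max(x,U)$, and a single type. Then (\ref{eq:def}) gives the quantities of Masuyama et al.\ (2025).
\end{rem}

The independent case is well understood. Moment convergence of sample maxima goes back to Pickands (1968), and Le\v{s}anovsk\'y and Omey (1990) studied regular variation of expected maxima. Kontoyiannis and Meyn (2026) recently used the Weibull limit law in an analysis of restarted Langevin algorithms. For i.i.d.\ trials, our converse is essentially Karamata's Tauberian theorem, and we claim no novelty there. Among adaptive methods, hesitant adaptive search has an explicit running-time distribution (Bulger and Wood 1998; Wood et al.\ 2001). In that model, the chance of improvement depends only on the current value, and improvements come from one fixed law conditioned on being better. Tikhomirov (2006, 2007) bounded the convergence rate of Markov monotone search with kicks spread over many length scales.

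The closest probabilistic work concerns self-similar Markov processes. For a single type, our limit law is the entrance law of Bertoin and Caballero (2002), which Gnedin (2005) also obtained, with convergence of moments, for chain records. Dereich et al.\ (2017) and Kyprianou et al.\ (2020) treat entrance laws with types. All these processes have exact scaling. Our one-step hypothesis is modeled on those of Haas and Miermont (2011), Bertoin and Kortchemski (2016), and Haas and Stephenson (2018). They study Markov chains whose starting state grows with the scaling parameter. Here the start is fixed, so the search must cross an unbounded number of scales, and the process need not be Markov. We handle this by a weighted renewal theorem (Lemma~\ref{lem:renewal}), whose unweighted case is in the spirit of Korshunov (2008).

\medskip\noindent
{\bf Summary of the results:}
Under Assumption~\ref{as:step} below, $n/T_n$ converges in law to a positive random variable $W$ with explicit moments. If $v$ is regularly varying with index $\xi\le0$, then
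\begin{equation}\label{eq:summary}
\EE[\varDelta_n(x)]\sim \EE[W^{-\xi}]\,v(n)/x^*
\end{equation}
if and only if the probability of still stagnating at a low level at time $n$ is $o(v(n))$. A similar formula holds for $\EE[R_n(x)]$ when $x^*=\infty$. Formula (\ref{eq:summary}) implies the curse of scale-freeness, in the sense that the expected gap is positive and
\begin{equation}\label{eq:curse}
\lim_{n\to\infty}\frac{\EE[\varDelta_{cn}(x)]}{\EE[\varDelta_n(x)]}=c^{\xi},\qquad c\in\bbN:=\{1,2,\dots\}.
\end{equation}
Conversely, when stagnation is negligible, (\ref{eq:curse}) forces $v$ to be regularly varying. This holds for every $\xi\le0$ in the single-type case, and for all but countably many $\xi$ in general.

\medskip
Section~\ref{sec:prelim} states the one-step hypothesis and the tools that we need. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:ils} applies it to random perturbation methods. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

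\section{Preliminaries}\label{sec:prelim}

Section~\ref{sub:step} gives the hypothesis that replaces independence, and Section~\ref{sub:tools} collects three known results. We write $\Rightarrow$ for convergence in law and $\one(\cdot)$ for an indicator. The letter $C$ denotes a finite constant that may change from line to line. A nonzero measure on $\bbR_+=[0,\infty)$ is \emph{non-lattice} if it is not concentrated on $h\mathbb Z$ for any $h>0$.

\subsection{The fundamental assumption for adaptive methods}\label{sub:step}

Let $J_n=\log(T_{n+1}/T_n)$. Let $\EE_n$ denote integration against a regular conditional law of $(J_n,\Theta_{n+1})$ given $\mathcal F_n$. Let $\calC$ be the space of continuous complex functions on $\bbD$, with the supremum norm. For $g\in\calC$ and $\re z\ge0$, define
\[
D_n(z,g)=T_n\,\EE_n\bigl[g(\Theta_n)-e^{-zJ_n}g(\Theta_{n+1})\bigr].
\]

\begin{assumpt}\label{as:step}
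The following two conditions hold.

\smallskip\noindent
(A1) There are constants $\kappa,c_1,c_2>0$ and $t_0\ge1$ such that the \emph{stagnation time} $\sigma=\inf\{n\ge0:T_n\ge t_0\}$ is a.s.\ finite and, a.s.\ for every $n$,
\begin{align}
T_n\,\EE_n\bigl[e^{\kappa J_n}-1+\one(\Theta_{n+1}\ne\Theta_n)\bigr]&\le c_2,\label{eq:upper}\\
T_n\,\EE_n\bigl[1-e^{-J_n}\bigr]&\ge c_1\quad\text{on }\{\sigma\le n\}.\label{eq:lower}
\end{align}
(A2) For every $g\in\calC$ and $\re z\ge0$, we have $D_n(z,g)-\Phi_zg(\Theta_n)\to0$ in probability, where the operators $\Phi_z$ have one of two forms.
\begin{itemize}
\item[(a)] The space $\bbD$ is a single point, and $\Phi_z$ is multiplication by
\[
\phi(z)=bz+\int_{(0,\infty)}(1-e^{-zj})\,\Pi(dj).
\]
Here $b\ge0$, the measure $\Pi$ satisfies $\int(e^{\kappa j}-1)\Pi(dj)<\infty$, and $\phi(i\omega)\ne0$ for all real $\omega\ne0$.
\item[(b)] There is a weakly continuous family of finite measures $Q(\theta,\cdot)$ on $\bbR_+\times\bbD$, with $\sup_\theta\int e^{\kappa j}Q(\theta,dj,d\theta')<\infty$, such that
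\[
\Phi_zg(\theta)=\int\bigl[g(\theta)-e^{-zj}g(\theta')\bigr]\,Q(\theta,dj,d\theta').
\]
Moreover, $Q(\theta,\cdot)\ge\mu\otimes\nu$ for all $\theta$, for some non-lattice measure $\mu$ on $\bbR_+$ and some probability measure $\nu$ on $\bbD$.
\end{itemize}
\end{assumpt}

\begin{rem}\label{rem:rms2}
Condition (A1) fixes the time scale, and (A2) says that the law of the next improvement stabilizes. Neither involves $V$, and no rate of convergence is required. For RMS, the level increases with conditional probability $1/T_n$, and $J_n$ is then standard exponential. Thus form (a) holds with $\phi(z)=z/(1+z)$, $\sigma=0$, and any $\kappa\in(0,1)$.
\end{rem}

The constants in our formulas come from the following operators.

\begin{prop}\label{prop:op}
In both forms, $\Phi_z$ is invertible on $\calC$ for $\re z\ge0$, $z\ne0$. The map $\Lambda_z:=z\Phi_z^{-1}$ extends analytically to an open set containing $\{\re z\ge0\}$. For each $g\in\calC$, the function $\Lambda_0g$ is constant, and we identify it with its value.
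\end{prop}
\begin{proof}See Appendix~\ref{app:op}.\end{proof}

\subsection{Regular variation and two auxiliary theorems}\label{sub:tools}

A measurable, eventually positive function $f$ belongs to $\calR_\xi$ if $f(ut)/f(t)\to u^\xi$ as $t\to\infty$ for all $u>0$. The first result follows from the uniform convergence theorem and Potter's bounds.

\begin{prop}[Bingham et al.\ 1989, Theorems 1.5.2 and 1.5.6]\label{prop:potter}
Let $f\in\calR_\xi$ be positive and monotone on $[1,\infty)$. The defining convergence is locally uniform in $u>0$. For $t,n\ge1$, the ratio $f(t)/f(n)$ is at most $C\{1+(n/t)^{1-\xi}\}$ if $f$ is non-increasing. It is at most $C\{1+(t/n)^{\xi'}\}$, for any fixed $\xi'>\xi$, if $f$ is non-decreasing.
\end{prop}

\begin{prop}[Bertoin and Yor 2005, Theorem 2]\label{prop:BY}
Let $(L_t)$ be a nonzero subordinator with Laplace exponent $\phi$, and let $I=\int_0^\infty e^{-L_t}dt$. The law of $I$ is determined by its moments $\EE[I^k]=k!/(\phi(1)\cdots\phi(k))$. There is a nonnegative random variable $I'$, independent of $I$, such that $II'$ is standard exponential.
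\end{prop}

\begin{prop}[Wiener's theorem; see Rudin 1991, Chapter 9]\label{prop:wiener}
Let $k\in L^1(\bbR)$ have a Fourier transform without real zeros. If $h\in L^\infty(\bbR)$ and $k*h=0$, then $h=0$ a.e.
\end{prop}

\section{Power-law formulas for adaptive methods}\label{sec:main}

This section states the main theorem and compares it with the theorem for RMS. It then gives a simplified version and shows that the non-lattice requirement is needed.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:basic} and \ref{as:step}, $n/T_n\Rightarrow W$, where $W>0$ has the unique law with moments
\begin{equation}\label{eq:moments}
\EE[W^k]=\Lambda_0\Lambda_1\cdots\Lambda_{k-1}1,\qquad k\in\bbN.
\end{equation}
The transform $M(z):=\EE[W^z]$ is finite for $\re z\ge-\kappa$, and the following statements hold.
\begin{enumerate}
\item[(i)] Let $x^*=\infty$, $V\in\calR_\xi$ with $0\le\xi<\kappa$, and $\EE[\sigma]<\infty$. Then
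\begin{equation}\label{eq:R}
\lim_{n\to\infty}\frac{\EE[R_n(x)]}{V(n)}=\frac{M(-\xi)}{x}.
\end{equation}
\item[(ii)] Let $x^*<\infty$ and $v\in\calR_\xi$ with $\xi\le0$. Then
\begin{equation}\label{eq:sandwich}
\begin{gathered}
x^*\EE[\varDelta_n(x)]=\{M(-\xi)+o(1)\}\,v(n)+e_n,\\
v(t_0)\PP(\sigma>n)\le e_n\le x^*\PP(\sigma>n/2).
\end{gathered}
\end{equation}
The formula
\begin{equation}\label{eq:Delta}
\lim_{n\to\infty}\frac{\EE[\varDelta_n(x)]}{v(n)}=\frac{M(-\xi)}{x^*}
\end{equation}
holds if and only if $\PP(\sigma>n)=o(v(n))$.
\item[(iii)] The set $\Xi=\{-\re z:M(z)=0,\ \re z>0\}$ is at most countable, and it is empty in form (a). Let $x^*<\infty$ and $\PP(\sigma>n)=o(\EE[\varDelta_n(x)])$. If (\ref{eq:curse}) holds for some $\xi\in(-\infty,0]\setminus\Xi$, then $v\in\calR_\xi$ and (\ref{eq:Delta}) holds.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

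\begin{rem}
Theorem~\ref{thm:main} contains all four cases of Masuyama et al.\ (2025, Theorem 3.1). For RMS, $\Lambda_z=1+z$, so $W$ is standard exponential and $M(z)=\varGamma(1+z)$. Suppose that $F$ is in the MDA with index $\xi<1$ and scale function $a$, and choose $\kappa\in(\max(\xi,0),1)$. By de Haan and Ferreira (2006, Lemma 1.2.9 and Corollary 1.2.10), $U\in\calR_\xi$ if $x^*=\infty$, and $x^*-U\in\calR_\xi$ otherwise. Also, $U\sim a/\xi$ for $\xi>0$, and $x^*-U\sim-a/\xi$ for $\xi<0$. Since $M(-\xi)=-\xi\varGamma(-\xi)$ for $\xi\ne0$ and $M(0)=1$, their formulas follow from (\ref{eq:def}), (\ref{eq:R}) and (\ref{eq:Delta}).
\end{rem}

\begin{rem}
Dependence has two effects that are absent from RMS. First, it changes the constant. For example, $\phi(z)=z/(K+z)$ with $K>0$ gives $M(z)=\varGamma(K+z)/\varGamma(K)$. Second, rare stagnating runs can change the exponent. If the tail of $\sigma$ is regularly varying with index greater than $\xi$, then (\ref{eq:sandwich}) shows that the expected gap has order $\PP(\sigma>n)$. The gap of a typical run still has the smaller order $v(n)$.
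\end{rem}

Without types and stagnation, parts (ii) and (iii) characterize the curse completely.

\begin{coro}\label{coro}
In Theorem~\ref{thm:main}, assume form (a), $\sigma=0$ and $x^*<\infty$. For each $\xi\le0$, (\ref{eq:curse}) holds if and only if $v\in\calR_\xi$, and then (\ref{eq:Delta}) holds.
\end{coro}

The condition $\phi(i\omega)\ne0$ cannot be dropped. The example below is the approximate counter, whose periodic fluctuations were analyzed by Flajolet (1985).

\begin{prop}\label{prop:lattice}
Let $T_0=1$. Let $T_{n+1}=2T_n$ with conditional probability $1/T_n$, and $T_{n+1}=T_n$ otherwise. Let $v(t)=(x^*-x)t^{-\alpha}$ with $\alpha>0$. Then Assumption~\ref{as:step} holds in form (a) with $\sigma=0$, except for the condition $\phi(i\omega)\ne0$, and $\EE[\varDelta_n(x)]/v(n)$ has no limit.
\end{prop}
\begin{proof}See Appendix~\ref{app:lattice}.\end{proof}

\section{The curse of scale-freeness for random perturbation}\label{sec:ils}

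This section derives Assumption~\ref{as:step} from properties of the kick. Section~\ref{sub:bounded} treats kicks of bounded density, and Section~\ref{sub:multi} treats kicks that favor short moves. In both, the method starts from a solution $\bm s_0$ of value $x\in(0,x^*)$. At trial $n+1$, it kicks $\bm s_n$ to a random point $\bm u_{n+1}$. It sets $\bm s_{n+1}=\LS(\bm u_{n+1})$ if this solution is feasible and strictly better than $\bm s_n$, and $\bm s_{n+1}=\bm s_n$ otherwise. Thus $Z_n=x(\bm s_n)$.

\subsection{Iterated local search with kicks of bounded density}\label{sub:bounded}

Let $\bbS$ be a compact metric space, and let $x(\cdot)$ and $\LS:\bbS\to\bbS$ be Borel. Let $\bm u$ have a reference law $P_0$ on $\bbS$. Assume that $X=x(\LS(\bm u))$ has a continuous distribution function $F$ with right endpoint $x^*$, and define $U$ as in Remark~\ref{rem:rms}.

Given $\mathcal F_n$, let $\bm u_{n+1}$ have a density $q_n$ with respect to $P_0$, lying between two fixed positive constants. Assume that $\sup_{\bm u}|q_n(\bm u)-q(\bm s_n,\bm u)|\to0$ in probability for some continuous $q>0$ on $\bbS\times\bbS$. Ordinary ILS has $q_n=q(\bm s_n,\cdot)$, and the general case allows the kick to be tuned from the history.

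\begin{prop}\label{prop:ils}
Put $T_n=1/(1-F(Z_n))$ and $V=\max(x,U)$. In each case below, Theorem~\ref{thm:main} applies with $\sigma=0$ and any $\kappa\in(0,1)$.
\begin{enumerate}
\item[(i)] The law of $(\bm u,\LS(\bm u))$ given $X>y$ converges weakly as $y\uparrow x^*$. In this case form (b) holds.
\item[(ii)] The function $x(\cdot)$ is continuous and has a unique maximizer $\bm s^*$, with $x(\bm s^*)=x^*$ and $q(\bm s^*,\cdot)\equiv1$. In this case form (a) holds and $M(z)=\varGamma(1+z)$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{app:ils}.\end{proof}

Hence these ILS methods have the same exponent as RMS with initial law $P_0$, whatever the local search. Case (i) allows many maximizers. In case (ii), the condition $q(\bm s^*,\cdot)\equiv1$ is only a normalization, obtained by replacing $P_0$ with $q(\bm s^*,\cdot)P_0$. Corollary~\ref{coro} then says that the curse holds with exponent $\xi<0$ if and only if $x^*-U\in\calR_\xi$, that is, if and only if $F$ is in the MDA with index $\xi$.

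\subsection{Multi-scale kicks and polynomial acceleration}\label{sub:multi}

Masuyama et al.\ (2025, Section 4.2) model polynomial acceleration by substituting $n^K$ for $n$ in the RMS formula. The next result gives a simple method with this behavior.

Let $\bbS\subset\bbR^d$ be compact, and let $x(\cdot)$ be continuous with a unique maximizer $\bm s^*$, of value $x^*$, in the interior of $\bbS$. Assume that $x^*-x(\bm s^*+\bm w)\sim H(\bm w)$ as $\bm w\to\bm0$, where $H$ is a positive definite quadratic form. Let $\LS$ be the identity, and let each kick add an independent vector with density $\rho$.

\begin{prop}\label{prop:multi}
Let $0<\beta\le d$. Suppose that $|\bm w|^{d-\beta}\rho(\bm w)$ lies between two positive constants for $0<|\bm w|\le\operatorname{diam}\bbS$ and has a limit $b_0$ as $\bm w\to\bm0$. Then Assumption~\ref{as:step} holds in form (b) with $T_n=\varDelta_n(x)^{-\beta/2}$ and $\sigma=0$. Consequently,
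\[
n^{2/\beta}\varDelta_n(x)\Rightarrow W^{2/\beta},\qquad
\lim_{n\to\infty}n^{2/\beta}\EE[\varDelta_n(x)]=M(2/\beta)\in(0,\infty).
\]
\end{prop}
\begin{proof}See Appendix~\ref{app:multi}, where $Q$ is given by (\ref{eq:Q}).\end{proof}

For RMS with uniform sampling, the probability of a gap below $\varepsilon$ is asymptotically proportional to $\varepsilon^{d/2}$, so $\xi=-2/d$. Proposition~\ref{prop:multi} therefore realizes the acceleration $K=d/\beta$ for every real $K\ge1$. The exponent $-2/\beta$ does not depend on the dimension. Nevertheless, halving the expected gap after $n$ trials takes about $(2^{\beta/2}-1)n$ further trials.

\section{Concluding remarks}\label{sec:concl}

The power-law formulas behind the curse of scale-freeness do not require independent trials. When the law of one improvement stabilizes and stagnation is negligible, $V$ determines the exponent, and that law determines the constant through $M$.

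Like the RMS theorem, our results are asymptotic and presuppose infinitely many attainable objective values. We have not verified Assumption~\ref{as:step} for the chained Lin--Kernighan method used in the experiments of Masuyama et al.\ (2025). Nor does every adaptive method obey a power law, since step-size control can give geometric convergence on suitable objectives (Auger and Hansen 2013). We leave open whether $\Xi$ can be nonempty, and what happens if long stagnation recurs at arbitrarily high levels.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof rests on moment bounds for $T_n$ and on a weighted renewal theorem. In the two lemmas, $T_0$ may be any bounded $\mathcal F_0$-measurable variable with $T_0\ge1$.

\begin{lem}\label{lem:mom}
Under (A1), the following statements hold.
\begin{enumerate}
\item[(i)] $\EE[(n/T_n)^p;\sigma\le n/2]\le(2p/c_1)^p$ for $n,p\ge1$. In particular, $T_n\to\infty$ a.s.
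\item[(ii)] If $\sigma=0$, then $\PP(T_n\le t)\le2e^{-\lambda n/t}$ for $n\ge0$ and $t>0$, where $\lambda=c_1/(4e)$.
\item[(iii)] If $\EE[\sigma]<\infty$, then $\sup_{n\ge1}\EE[(T_n/n)^\kappa]<\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Fix $m$ with $\PP(\sigma=m)>0$, and put $u_n=\EE[T_n^{-p}\mid\sigma=m]$. Since $1-e^{-pJ_n}\ge1-e^{-J_n}$, (\ref{eq:lower}) and Jensen's inequality give, for $n\ge m$,
\[
0<u_{n+1}\le u_n-c_1\EE[T_n^{-p-1}\mid\sigma=m]\le u_n(1-c_1u_n^{1/p}).
\]
As $(1-y)^{-1/p}\ge1+y/p$, we get $u_{n+1}^{-1/p}\ge u_n^{-1/p}+c_1/p$. Thus $u_n\le\{p/(c_1(n-m))\}^p$ for $n>m$. Averaging over $m\le n/2$ proves the bound. Since $\sigma<\infty$ and $T_n$ is monotone, $T_n\to\infty$ a.s.

(ii) By (i) and $p^p\le e^pp!$, we have $\EE[e^{\lambda n/T_n}]\le\sum_{p\ge0}2^{-p}=2$. Apply Markov's inequality.

(iii) Put $m_n=\EE[T_n^\kappa]$. By (\ref{eq:upper}), $m_{n+1}\le m_n+c_2\EE[T_n^{\kappa-1}]$. If $\kappa\ge1$, the last expectation is at most $m_n^{1-1/\kappa}$, and concavity gives $m_{n+1}^{1/\kappa}\le m_n^{1/\kappa}+c_2/\kappa$. If $\kappa<1$, then (i) and Jensen's inequality give
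\[
\EE[T_n^{\kappa-1}]\le\PP(\sigma>n/2)+\{2/(c_1n)\}^{1-\kappa},\qquad n\ge1.
\]
In both cases, summation yields $m_n=O(n^\kappa)$.
\end{proof}

Let $Y_n=\log T_n$ and $w_k(n)=\binom{n+k}{k}$. Let $\calB$ be the space of continuous functions $f:\bbR\to\calC$ such that $(1+y^2)\|f(y)\|\to0$ as $|y|\to\infty$, with norm $\sup_y(1+y^2)\|f(y)\|$. We write $f(y,\theta)$ for $f(y)(\theta)$. For integers $k\ge0$ and real $r$, define
\[
S_k^r(f)=\sum_{n=0}^\infty w_k(n)\,\EE\bigl[T_n^{-k-1}f(Y_n-r,\Theta_n)\bigr].
\]
Define bounded linear functionals on $\calC$ by $\ell_0(g)=\Lambda_0g$ and $\ell_k(g)=\ell_{k-1}(\Phi_k^{-1}g)$.

\begin{lem}\label{lem:renewal}
If Assumption~\ref{as:step} holds with $\sigma=0$, then
\[
\lim_{r\to\infty}S_k^r(f)=\ell_k\Bigl(\int_\bbR f(y)\,dy\Bigr),\qquad f\in\calB,\ k\ge0.
\]
\end{lem}

\begin{proof}
We write $f$ as an approximate one-step decrement of another function and then sum by parts.

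\smallskip\noindent
\emph{Step 1: Reduction of the test functions.}
By Lemma~\ref{lem:mom}(ii) and $\sum_nw_k(n)u^n=(1-u)^{-k-1}$, we have, for $y\ge-1$,
\begin{equation}\label{eq:tb}
\sum_nw_k(n)\EE[T_n^{-k-1};\,y\le Y_n<y+1]
\le\frac{2e^{-(k+1)y}}{\{1-\exp(-\lambda e^{-y-1})\}^{k+1}}\le C.
\end{equation}
The sum vanishes for $y<-1$. Hence the functionals $S_k^r$ are bounded on $\calB$, uniformly in $r$.

By truncation and a partition of unity, the products $\psi(y)g(\theta)$ with $\psi\in C_c^\infty(\bbR)$ and $g\in\calC$ span a dense subspace of $\calB$. Fourier transforms of $C_c^\infty$ functions are dense in the Schwartz space. It therefore suffices to treat
\[
f(y,\theta)=\psi(y)g(\theta),\qquad
\psi(y)=\int e^{-i\omega y}\chi(\omega)\,d\omega,\quad\chi\in C_c^\infty(\bbR).
\]
Note that $\int\psi=2\pi\chi(0)$.

\smallskip\noindent
\emph{Step 2: An approximate Poisson equation.}
Define $h:\bbR\to\calC$ by
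\[
h(y)=
\begin{cases}
\displaystyle\int e^{-i\omega y}\chi(\omega)\,\Phi_{k+i\omega}^{-1}g\,d\omega,&k\ge1,\\[3mm]
\displaystyle\ell_0(g)\int_y^\infty\psi(u)\,du+\int e^{-i\omega y}\chi(\omega)\,\frac{\Lambda_{i\omega}g-\Lambda_0g}{i\omega}\,d\omega,&k=0.
\end{cases}
\]
By Proposition~\ref{prop:op}, both integrals over $\omega$ are Fourier transforms of smooth, compactly supported $\calC$-valued functions. They and their derivatives thus decay faster than any power of $|y|$. Put
\[
A_n(y)=T_n\,\EE_n\bigl[h(y,\Theta_n)-e^{-kJ_n}h(y+J_n,\Theta_{n+1})\bigr].
\]
For every $k\ge0$, Fubini's theorem gives
\begin{equation}\label{eq:An}
A_n(y)=\int e^{-i\omega y}\chi(\omega)\,D_n\bigl(k+i\omega,\Phi_{k+i\omega}^{-1}g\bigr)\,d\omega.
\end{equation}
For $k=0$, this uses the identities
\begin{gather}
\Phi_{i\omega}^{-1}g=\frac{\ell_0(g)}{i\omega}+\frac{\Lambda_{i\omega}g-\Lambda_0g}{i\omega},\label{eq:pole}\\
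\int_y^{y+j}\psi(u)\,du=\int e^{-i\omega y}\chi(\omega)\frac{1-e^{-i\omega j}}{i\omega}\,d\omega.\notag
\end{gather}

By (\ref{eq:upper}) and $|1-e^{-zj}|\le|z|j$, we have $|D_n(z,1)|\le C|z|$ and $|D_n(z,\tilde g)|\le C(1+|z|)\|\tilde g\|$ for all $\tilde g\in\calC$. Together with (\ref{eq:pole}), these bounds show that the factor $D_n$ in (\ref{eq:An}) is bounded by a constant on the support of $\chi$. For each $\omega\ne0$, its difference from $g(\Theta_n)$ tends to zero in probability, by (A2). Hence the variables
\[
\eta_n=\int|\chi(\omega)|\,\bigl|D_n(k+i\omega,\Phi_{k+i\omega}^{-1}g)-g(\Theta_n)\bigr|\,d\omega
\]
satisfy $\eta_n\le C$ and $\EE[\eta_n]\to0$. Moreover, $|A_n(y)-f(y,\Theta_n)|\le\eta_n$ for all $y$.

We also need decay in $y$. The quantities $\|h'(y)\|$, $k\|h(y)\|$ and $|h(y,\theta)-h(y,\theta')|$ are all at most $C(1+|y|)^{-4}$. Since $1+|y|\le(1+|y+u|)(1+u)$ for $u\ge0$, integrating the derivative of $u\mapsto e^{-ku}h(y+u,\theta')$ over $[0,j]$ gives
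\[
|h(y,\theta)-e^{-kj}h(y+j,\theta')|\le C(1+|y|)^{-4}\{\one(\theta\ne\theta')+j(1+j)^4\}.
\]
As $j(1+j)^4\le C(e^{\kappa j}-1)$, (\ref{eq:upper}) yields $|A_n(y)|\le C(1+|y|)^{-4}$. The same bound holds for $f$. Taking the geometric mean of our two estimates, we obtain
\begin{equation}\label{eq:err}
|A_n(y)-f(y,\Theta_n)|\le C\eta_n^{1/2}(1+|y|)^{-2},\qquad y\in\bbR.
\end{equation}

\smallskip\noindent
\emph{Step 3: The accumulated error.}
Put $d_n=\EE[T_n^{-k}h(Y_n-r,\Theta_n)]$, so that $d_n-d_{n+1}=\EE[T_n^{-k-1}A_n(Y_n-r)]$. We claim that
\begin{equation}\label{eq:sum}
\sum_nw_k(n)(d_n-d_{n+1})=S_k^r(f)+o(1),\qquad r\to\infty.
\end{equation}
Fix $L\ge1$. By (\ref{eq:tb}) and (\ref{eq:err}), the events $\{|Y_n-r|>L\}$ contribute at most $C/L$ to the error. By (\ref{eq:err}), the Cauchy--Schwarz inequality and Lemma~\ref{lem:mom}(ii), their complements contribute at most
\[
Ce^{(k+1)(L-r)}\sum_nw_k(n)\exp(-\lambda ne^{-r-L}/2)\,\EE[\eta_n]^{1/2}.
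\]
The coefficients of $\EE[\eta_n]^{1/2}$ here have a sum that is bounded in $r\ge0$, and each tends to zero as $r\to\infty$. Since $\EE[\eta_n]\to0$, the whole expression tends to zero. Letting $L\to\infty$ proves (\ref{eq:sum}).

\smallskip\noindent
\emph{Step 4: Induction on $k$.}
The function $h$ is bounded and vanishes at $+\infty$. Thus Lemma~\ref{lem:mom}(i) and the Cauchy--Schwarz inequality give $w_k(n)d_{n+1}\to0$ for fixed $r$.

For $k=0$, the left side of (\ref{eq:sum}) therefore equals $\EE[h(Y_0-r,\Theta_0)]$, which tends to $\ell_0(g)\int\psi$. For $k\ge1$, we have $w_k(n)-w_k(n-1)=w_{k-1}(n)$, with $w_k(-1)=0$. Summation by parts shows that the left side equals $S_{k-1}^r(h)$. Since $h\in\calB$, the induction hypothesis gives the limit
\[
\ell_{k-1}\Bigl(\int h(y)\,dy\Bigr)=2\pi\chi(0)\,\ell_{k-1}(\Phi_k^{-1}g)=\ell_k(g)\int\psi.\qedhere
\]
\end{proof}

We now prove the limit law and then statements (i)--(iii).

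\begin{proof}[Proof of the limit law]
First let $\sigma=0$, with $T_0$ bounded. Put $\tau(t)=\#\{n\ge0:T_n\le t\}$, so that $\{\tau(t)>n\}=\{T_n\le t\}$. Let $f_k(y)=e^{(k+1)y}\one(y\le0)$. Summing $w_k(n)$ over $n<\tau(t)$ gives
\[
\frac{\EE[\tau(t)(\tau(t)+1)\cdots(\tau(t)+k)]}{(k+1)!\,t^{k+1}}=S_k^{\log t}(f_k).
\]
The functionals $S_k^r$ are positive, and $f_k$ lies between members of $\calB$ that do not depend on $\theta$ and have arbitrarily close integrals. By Lemma~\ref{lem:renewal}, the right side tends to $\ell_k(1)/(k+1)$.

By Lemma~\ref{lem:mom}(ii), the variables $\tau(t)/t$, $t\ge1$, have uniformly exponential tails. Consequently,
\[
\EE[(\tau(t)/t)^{k+1}]\to k!\,\ell_k(1)=\Lambda_0\Lambda_1\cdots\Lambda_k1.
\]
Every subsequential limit law has these moments and an exponential tail, so it is determined by them. Thus $\tau(t)/t\Rightarrow W$, with moments (\ref{eq:moments}). For $u>0$ and $t=n/u$, we have $\PP(n/T_n\ge u)=\PP(\tau(t)/t>u)$. Hence $n/T_n\Rightarrow W$. Lemma~\ref{lem:mom}(iii) and Fatou's lemma give $\EE[W^{-\kappa}]<\infty$. In particular, $W>0$, and $M(z)$ is finite for $\re z\ge-\kappa$.

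In general, partition the sample space into the countably many events $B=\{\sigma=m,\ l\le T_m<l+1\}\in\mathcal F_m$. If $\PP(B)>0$, then under $\PP(\cdot\mid B)$ the process $(T_{m+n},\Theta_{m+n})_{n\ge0}$ satisfies Assumption~\ref{as:step} with the same $\Phi_z$. It has stagnation time zero and a bounded initial level. Hence $n/T_n\Rightarrow W$ under each $\PP(\cdot\mid B)$, and therefore under $\PP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By the limit law and Proposition~\ref{prop:potter}, $V(T_n)/V(n)\Rightarrow W^{-\xi}$. For $\xi<\xi'<\kappa$, these ratios are at most $C\{1+(T_n/n)^{\xi'}\}$. They are thus uniformly integrable, by Lemma~\ref{lem:mom}(iii). So $\EE[Z_n]\sim M(-\xi)V(n)$, and (\ref{eq:R}) follows because $V(n)\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The variables $\one(\sigma\le n/2)v(T_n)/v(n)$ converge in law to $W^{-\xi}$. They are bounded in $L^2$, by Proposition~\ref{prop:potter} and Lemma~\ref{lem:mom}(i), so their means tend to $M(-\xi)$. Put $e_n=\EE[v(T_n);\sigma>n/2]$. We have $v\le x^*$, and $v(T_n)\ge v(t_0)>0$ on $\{\sigma>n\}$. This proves (\ref{eq:sandwich}).

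Formula (\ref{eq:Delta}) is now equivalent to $e_n=o(v(n))$. Since $v(\lfloor n/2\rfloor)=O(v(n))$, this is equivalent to $\PP(\sigma>n)=o(v(n))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
The function $M$ is analytic and not identically zero on $\{\re z>0\}$, so $\Xi$ is at most countable. In form (a), (\ref{eq:moments}) gives $\EE[W]=1/\phi'(0)$ and
\[
\frac{\EE[W^{k+1}]}{\EE[W]}=\frac{k!}{\phi(1)\cdots\phi(k)}.
\]
By Proposition~\ref{prop:BY}, the size-biased law of $W$ is the law of $I$. Thus $M(z)=\EE[I^{z-1}]/\phi'(0)$. For $\re z>0$, the same proposition gives
\[
\EE[I^{z-1}]\,\EE[(I')^{z-1}]=\varGamma(z)\ne0,
\]
where both factors converge absolutely by Tonelli's theorem. Hence $\Xi$ is empty in form (a).

Now assume (\ref{eq:curse}). Put $\alpha=-\xi$ and $G(t)=\EE[v(T_{\lfloor t\rfloor})]$ for $t\ge1$. This function is positive and non-increasing. Given $u>0$, take $p,q\in\bbN$ with $p/q>u$, and let $m=\lfloor t/q\rfloor$. For large $t$,
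\[
G(ut)/G(t)\ge G(pm)/G(qm)\to(p/q)^{-\alpha}.
\]
Taking $p/q<u$ and $m=\lceil t/q\rceil$ gives the matching upper bound. Thus $G\in\calR_{-\alpha}$.

Since $T_n/n$ is tight, there is $u_0\ge1$ with $\PP(T_n\le u_0n)\ge1/2$ for all $n\ge1$. Then $v(u_0n)\le2G(n)$, and so $v\le CG$ on $[1,\infty)$. Consider the non-increasing functions $v_n(u)=v(nu)/G(n)$, $u\ge1/n$. By Helly's theorem, every subsequence has a further subsequence that converges pointwise on $(0,\infty)$. Its limit $v_\infty$ is non-increasing, and $0\le v_\infty(u)\le Cu^{-\alpha}$.

For all but countably many $c>0$, the point $c/W$ is a.s.\ a continuity point of $v_\infty$. For these $c$, monotonicity and the limit law give, along the subsequence,
\[
v(T_{\lfloor cn\rfloor})/G(n)\Rightarrow v_\infty(c/W).
\]
Restricted to $\{\sigma\le\lfloor cn\rfloor/2\}$, the left side is bounded in $L^2$, by $v\le CG$, Proposition~\ref{prop:potter} and Lemma~\ref{lem:mom}(i). The complementary event contributes at most $x^*\PP(\sigma>\lfloor cn\rfloor/2)/G(n)=o(1)$ to its mean. Therefore
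\begin{equation}\label{eq:conv}
\EE[v_\infty(c/W)]=\lim_{n\to\infty}G(cn)/G(n)=c^{-\alpha}.
\end{equation}

If $\alpha=0$, let $c\to0$ and $c\to\infty$ in (\ref{eq:conv}). We get $v_\infty(0+)=v_\infty(\infty)=1$, so $v_\infty\equiv1$.

If $\alpha>0$, put $h(y)=e^{\alpha y}v_\infty(e^y)-1/M(\alpha)$, which is bounded. Equation (\ref{eq:conv}) says that $m_\alpha*h=0$ a.e., where $m_\alpha(dy)=\EE[W^\alpha;\log W\in dy]$. The Fourier transform of $m_\alpha$ is $M(\alpha+i\omega)$, which has no real zero because $\xi\notin\Xi$. Apply Proposition~\ref{prop:wiener} to the convolution of $m_\alpha$ with a Gaussian density. It gives $h=0$ a.e., and then $h\equiv0$ because $v_\infty$ is monotone.

In both cases $v_\infty(1)=1/M(\alpha)$, whatever the subsequence. Hence $G(n)\sim M(\alpha)v(n)$, which is (\ref{eq:Delta}). Monotonicity extends this relation to real arguments, so $v\in\calR_\xi$.
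\end{proof}

\section{Proofs of propositions}

\subsection{Proof of Proposition~\ref{prop:op}}\label{app:op}

In form (a), $\phi$ is analytic on $\{\re z>-\kappa\}$, with $\phi(0)=0$ and $\phi'(0)>0$. Also, $\re\phi(z)\ge\phi(\re z)>0$ for $\re z>0$. So the only zero of $\phi$ in $\{\re z\ge0\}$ is a simple zero at the origin, and the claims follow.

In form (b), weak continuity and the exponential moment bound show that $\Phi_z$ maps $\calC$ into itself and is analytic in operator norm on $\{\re z>-\kappa\}$. Let $\delta=\mu(\bbR_+)$ and $\hat\mu(z)=\int e^{-zj}\mu(dj)$. Let $\bar Q(\theta)\ge\delta$ be the total mass of $Q(\theta,\cdot)$, and put
\[
N_zg(\theta)=\frac1{\bar Q(\theta)}\int e^{-zj}g(\theta')\,\{Q(\theta,\cdot)-\mu\otimes\nu\}(dj,d\theta'),\qquad
B_zg=\bar Q\,(g-N_zg).
\]
Then $\Phi_zg=B_zg-\hat\mu(z)\nu(g)$. For $\re z\ge0$, we have $\|N_z\|\le1-\delta/\|\bar Q\|<1$. Thus $B_z^{-1}g=\sum_{m\ge0}N_z^m(g/\bar Q)$ there, and $B_z^{-1}$ is analytic on an open set containing this half-plane.

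Let $\gamma(z)=\hat\mu(z)\nu(B_z^{-1}1)$. The series shows that $\gamma$ is the Laplace transform of a measure on $\bbR_+$. By the term $m=0$, this measure dominates $\nu(1/\bar Q)\mu$, so it is non-lattice. Since $B_01=\delta$, its mass is $\gamma(0)=1$. Hence $\gamma'(0)<0$, and $\gamma(z)\ne1$ for $\re z\ge0$, $z\ne0$. For such $z$, direct substitution verifies that
\[
\Phi_z^{-1}g=B_z^{-1}g+\frac{\hat\mu(z)\,\nu(B_z^{-1}g)}{1-\gamma(z)}\,B_z^{-1}1.
\]
Multiplication by $z$ removes the simple pole at the origin. We obtain $\Lambda_0g=-\nu(B_0^{-1}g)/\gamma'(0)$, which is constant. \qed

\subsection{Proof of Proposition~\ref{prop:lattice}}\label{app:lattice}

Condition (A1) holds with $t_0=1$, and $D_n(z,1)=\phi(z)=1-2^{-z}$. Put $u_p(n)=\EE[T_n^{-p}]$, and suppose that $n^\alpha u_\alpha(n)$ has a limit. By Lemma~\ref{lem:mom}, the limit lies in $(0,\infty)$.

We have $u_p(n)-u_p(n+1)=\phi(p)u_{p+1}(n)$, and $u_{p+1}$ is non-increasing. Hence, for $p>0$ and $m>n$,
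\[
u_{p+1}(m)\le\frac{u_p(n)-u_p(m)}{\phi(p)(m-n)}\le u_{p+1}(n).
\]
Let $m,n\to\infty$ with $m/n\to c>1$, and then let $c\downarrow1$. This shows that $n^pu_p(n)\to L$ implies $n^{p+1}u_{p+1}(n)\to pL/\phi(p)$.

By induction, all moments of the measures $w^\alpha\PP(n/T_n\in dw)$ converge. These measures have uniformly exponential tails, by Lemma~\ref{lem:mom}(ii), so they converge weakly to a nonzero measure. Each gives mass at most $\varepsilon^\alpha$ to $[0,\varepsilon)$, so the limit has no atom at zero. Taking $n=2^m$ shows that the limit is supported on $\{0\}\cup2^{\mathbb Z}$. Taking $n=3\cdot2^m$ shows that it is supported on $\{0\}\cup3\cdot2^{\mathbb Z}$. This is a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:ils}}\label{app:ils}

We have $F(X)<1$ and $U(1/(1-F(X)))=X$ a.s. The EOV of each trial has a law absolutely continuous with respect to that of $X$, and $U(T_0)\le x$. Hence $T_n<\infty$ and $Z_n=V(T_n)$ a.s.

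Given $X>y$, the variable $J=\log\{(1-F(y))/(1-F(X))\}$ is standard exponential. For measurable $G$, nonnegative or bounded,
\begin{equation}\label{eq:ils}
T_n\EE[G(J_n,\bm s_{n+1});Z_{n+1}>Z_n\mid\mathcal F_n]=\EE\bigl[q_n(\bm u)\,G(J,\LS(\bm u))\mid X>y\bigr].
\end{equation}
On the right, $q_n$ and $y=Z_n$ are held fixed. Since $q_n$ lies between two positive constants, (A1) holds with $t_0=1$ and any $\kappa\in(0,1)$. This is true both for $\Theta_n=\bm s_n$ and for a single type. By Lemma~\ref{lem:mom}(i), $Z_n\to x^*$ a.s. For bounded $G$, replacing $q_n$ with $q(\bm s_n,\cdot)$ in (\ref{eq:ils}) causes an error that tends to zero in probability.

In case (i), take $\Theta_n=\bm s_n$, and let $\pi(d\bm u,d\theta')$ be the limit law. For $j\ge0$, choose $y_j\ge y$ with $1-F(y_j)=e^{-j}(1-F(y))$. For continuous $f$ on $\bbS\times\bbS$, as $y\uparrow x^*$,
\[
\EE[f(\bm u,\LS(\bm u));J>j\mid X>y]=e^{-j}\EE[f(\bm u,\LS(\bm u))\mid X>y_j]\to e^{-j}\pi(f).
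\]
Thus the conditional law of $(J,\bm u,\LS(\bm u))$ converges weakly to $e^{-j}dj\otimes\pi$. For bounded continuous $G$, it follows that $\EE[q(\theta,\bm u)G(J,\LS(\bm u))\mid X>y]$ tends to the integral of $G$ against
\[
Q(\theta,dj,d\theta')=e^{-j}dj\int_{\bm u\in\bbS}q(\theta,\bm u)\,\pi(d\bm u,d\theta').
\]
Since $q$ is uniformly continuous, this convergence is uniform in $\theta$, and $Q$ is weakly continuous. The exponential moment bound holds because $q$ is bounded. The minorization holds with $\mu(dj)=(\min q)e^{-j}dj$ and $\nu$ the second marginal of $\pi$. This proves (A2) in form (b).

In case (ii), take a single type. Compactness and uniqueness of the maximizer give $\bm s_n\to\bm s^*$ a.s., so $q(\bm s_n,\cdot)\to1$ uniformly. By (\ref{eq:ils}), $D_n(z,1)\to z/(1+z)$ in probability. Thus form (a) holds, and (\ref{eq:moments}) gives $\EE[W^k]=k!$. \qed

\subsection{Proof of Proposition~\ref{prop:multi}}\label{app:multi}

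After a translation and a rescaling of the objective, $\bm s^*=\bm0$ and $x^*=1$. Put $r(\bm s)=(1-x(\bm s))^{1/2}\le1$. By the assumptions and compactness, $r(\bm s)/|\bm s|$ lies between two positive constants on $\bbS\setminus\{\bm0\}$. Almost surely, $\bm s_n\ne\bm0$ for all $n$. Let $\bbD=\{H=1\}$ and $\vartheta(\bm s)=\bm s/H(\bm s)^{1/2}$, and take
\[
T_n=r(\bm s_n)^{-\beta},\qquad\Theta_n=\vartheta(\bm s_n),\qquad V(t)=\max(x,1-t^{-2/\beta}).
\]

Given $\bm s_n=\bm s$, put $r=r(\bm s)$ and write the proposal as $\bm s+r\bm w$. It is accepted when $\bm w$ belongs to $A(\bm s)=\{\bm w:\bm s+r\bm w\in\bbS,\ r(\bm s+r\bm w)<r\}$. Hence $T_n\EE_n[G(J_n,\Theta_{n+1});J_n>0]$ equals
\begin{equation}\label{eq:pre}
\int_{A(\bm s)}G\Bigl(\beta\log\frac{r}{r(\bm s+r\bm w)},\,\vartheta(\bm s+r\bm w)\Bigr)\,r^{d-\beta}\rho(r\bm w)\,d\bm w.
\end{equation}
The sets $A(\bm s)$ lie in one fixed ball. On $A(\bm s)$, the weight $r^{d-\beta}\rho(r\bm w)$ lies between two positive multiples of $|\bm w|^{\beta-d}$.

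We first check (A1) with $t_0=1$ and $0<\kappa<d/\beta$. For $G(j,\theta)=e^{\kappa j}$, the integrand in (\ref{eq:pre}) is at most $C|\bm s/r+\bm w|^{-\beta\kappa}|\bm w|^{\beta-d}$. Both singularities are integrable, and their distance $|\bm s|/r$ is bounded below. This proves (\ref{eq:upper}). For a small fixed $\varepsilon>0$, the ball $\{|\bm s/r+\bm w|\le\varepsilon\}$ lies in $A(\bm s)$. On this ball, $r(\bm s+r\bm w)\le r/2$ and the weight is bounded below. This proves (\ref{eq:lower}). By Lemma~\ref{lem:mom}(i), $\bm s_n\to\bm0$ a.s.

Next, let $G$ be bounded and continuous. If $\bm s\to\bm0$ and $\vartheta(\bm s)\to\theta$, then $\bm s/r\to\theta$ and $r(\bm s+r\bm w)^2/r^2\to H(\theta+\bm w)$. By dominated convergence, (\ref{eq:pre}) tends to
\begin{equation}\label{eq:Q}
\int G\,dQ(\theta,\cdot):=b_0\int_{H(\theta+\bm w)<1}G\Bigl(-\frac\beta2\log H(\theta+\bm w),\,\vartheta(\theta+\bm w)\Bigr)|\bm w|^{\beta-d}\,d\bm w.
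\end{equation}
The same estimates show that $Q$ is weakly continuous and satisfies the exponential moment bound. As $\bbD$ is compact, the difference between (\ref{eq:pre}) and $\int G\,dQ(\vartheta(\bm s),\cdot)$ tends to zero as $\bm s\to\bm0$. This gives the convergence in (A2).

Finally, $|\bm w|^{\beta-d}$ is bounded below in (\ref{eq:Q}), uniformly in $\theta$. Thus $Q(\theta,\cdot)$ dominates a fixed positive multiple of the law of $(-\frac\beta2\log H(\bm y),\vartheta(\bm y))$, where $\bm y$ is uniform on $\{H<1\}$. In polar coordinates adapted to $H$, these two components are independent, and the first has a density. This is the minorization in form (b). The two limits now follow from Theorem~\ref{thm:main} with $\xi=-2/\beta$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Auger, A., Hansen, N. (2013). Linear convergence on positively homogeneous functions of a comparison based step-size adaptive randomized search: the (1+1) ES with generalized one-fifth success rule. arXiv:1310.8397.
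\item Bertoin, J., Caballero, M.-E. (2002). Entrance from $0+$ for increasing semi-stable Markov processes. \emph{Bernoulli} 8, 195--205.
\item Bertoin, J., Kortchemski, I. (2016). Self-similar scaling limits of Markov chains on the positive integers. \emph{Ann. Appl. Probab.} 26. arXiv:1412.1068.
\item Bertoin, J., Yor, M. (2005). Exponential functionals of L\'evy processes. \emph{Probab. Surv.} 2, 191--212.
\item Bingham, N.H., Goldie, C.M., Teugels, J.L. (1989). \emph{Regular Variation}. Cambridge University Press.
\item Bulger, D.W., Wood, G.R. (1998). Hesitant adaptive search for global optimisation. \emph{Math. Program.} 81, 89--102.
\item de Haan, L., Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\item Dereich, S., D\"oring, L., Kyprianou, A.E. (2017). Real self-similar processes started from the origin. \emph{Ann. Probab.} 45. arXiv:1501.00647.
\item Flajolet, P. (1985). Approximate counting: a detailed analysis. \emph{BIT} 25, 113--134.
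\item Gnedin, A.V. (2005). Counting the chain records: the product case. arXiv:math/0510042.
\item Haas, B., Miermont, G. (2011). Self-similar scaling limits of non-increasing Markov chains. \emph{Bernoulli} 17, 1217--1247.
\item Haas, B., Stephenson, R. (2018). Bivariate Markov chains converging to Lamperti transform Markov additive processes. \emph{Stochastic Process. Appl.} 128. arXiv:1612.06058.
\item Kontoyiannis, I., Meyn, S. (2026). Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling. arXiv:2609.06196.
\item Korshunov, D. (2008). The key renewal theorem for a transient Markov chain. \emph{J. Theoret. Probab.} 21. arXiv:0711.2169.
\item Kyprianou, A.E., Rivero, V., \c{S}eng\"ul, B., Yang, T. (2020). Entrance laws at the origin of self-similar Markov processes in high dimensions. \emph{Trans. Amer. Math. Soc.} 373.
\item Le\v{s}anovsk\'y, A., Omey, E. (1990). Moments of order statistics. \emph{\v{C}asopis P\v{e}st. Mat.} 115, 293--306.
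\item Masuyama, H., Dan, H., Umetani, S. (2025). Curse of scale-freeness: Intractability of large-scale optimization with multi-start methods. \emph{Extremes}. doi:10.1007/s10687-025-00511-w. arXiv:2210.16678.
\item Pickands, J. (1968). Moment convergence of sample extremes. \emph{Ann. Math. Statist.} 39, 881--889.
\item Rudin, W. (1991). \emph{Functional Analysis}, 2nd ed. McGraw-Hill.
\item Tikhomirov, A.S. (2006). On the Markov homogeneous optimization method. \emph{Comput. Math. Math. Phys.} 46, 361--375.
\item Tikhomirov, A.S. (2007). On the convergence rate of the Markov homogeneous monotone optimization method. \emph{Comput. Math. Math. Phys.} 47, 780--790.
\item Wood, G.R., Zabinsky, Z.B., Kristinsdottir, B.P. (2001). Hesitant adaptive search: the distribution of the number of iterations to convergence. \emph{Math. Program.} 89, 479--486.
\end{list}

\end{document}
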